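\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\OPT{\mathrm{OPT}}
\def\poly{\mathrm{poly}}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\eps{\varepsilon}

\title{Clustering in the Spectral Norm to within $\sqrt2-\Theta\!\left(\frac{\log k}{k}\right)$,\\ and No Better, for Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of \emph{Spectral Norm Clustering (SNC)}: \emph{given a $d\times n$ matrix $A$, find a matrix $C$ with at most $k$ distinct columns which minimizes the spectral norm $\|A-C\|$.} With the Frobenius norm this is $k$-means, which has a polynomial time approximation scheme for every fixed $k$. We show that SNC has no such scheme unless P${}={}$NP. Assuming the randomized Exponential Time Hypothesis, the best ratio achievable in polynomial time for fixed $k$ is $\sqrt2-\Theta(\log k/k)$.

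The starting point is that optimal centers can always be placed in the span of the top $k$ singular vectors, while the optimal assignment of points to them depends on the rest of the data. The assignment problem is a matrix-valued quadratic program, and we bound its approximability from both sides. Our results are:
\begin{itemize}
\item Algorithm: ratio $\sqrt2-\Omega(\log k/k)$ in randomized time $2^{\poly(k)}$ times a fixed polynomial.
\item Matching bound: under the hypothesis, ratio $\sqrt2-C\log k/k$ cannot be achieved in polynomial time for any fixed $k$, where $C$ is an absolute constant.
\item NP-hardness: ratio $1.266$ is NP-hard for every fixed $k\ge2$.
\end{itemize}
\end{abstract}

\section{Introduction}

A clustering explains data as a few centers plus noise, and the objective function says how the noise is measured. The $k$-means objective adds up the variance of the noise over all directions. In high dimension that sum is often dominated by directions which have nothing to do with the clusters. What decides whether clusters can be told apart is the largest variance in a single direction. For this reason, deterministic guarantees for learning mixtures and planted partitions are stated in terms of the spectral norm of the noise matrix \cite{KV09,KK10,AS12}.

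It is then natural to minimize this norm directly. The first question about a clustering objective is how well it can be optimized when the number of clusters is a constant and the dimension is not. For $k$-means the answer has long been known to be ``arbitrarily well''. For the spectral norm the question has, to our knowledge, been open since the objective was proposed. We answer it here.

\section{Two objectives for clustering}

This section recalls what is known for $k$-means and explains why it does not carry over.

\subsection{$k$-means}

Let the columns of $A$ be the data points. The $k$-means problem is to minimize $\|A-C\|_F$ over matrices $C$ with at most $k$ distinct columns. A constant factor approximation can be found in time polynomial in $n,d,k$ \cite{KMN04}, and we use this as a subroutine. For fixed $k$ there is an approximation scheme \cite{KSS10}. Moreover, projecting the data onto their top $\lceil k/\eps\rceil$ singular vectors loses only a factor $1+\eps$ \cite{CEM15}, because the discarded part adds almost the same amount to the cost of every clustering.

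\subsection{Spectral Norm Clustering}

Define
\[
\OPT=\min\{\|A-C\| : C\text{ has at most $k$ distinct columns}\}.
\]
An algorithm has \emph{ratio} $\alpha$ if it returns such a $C$ with $\|A-C\|\le\alpha\,\OPT$.

The objective goes back to Kannan and Vempala \cite{KV09} and Kumar and Kannan \cite{KK10}. Running $k$-means on the best rank $k$ approximation of $A$ gives ratio $O(\sqrt k)$ \cite{AS12}. Sinop \cite{Sin16} obtained a bound free of $k$ when the rows of $A$ are orthonormal: his algorithm has cost $O(\sqrt{\OPT})$. For general $A$, one can pass to the best rank $k$ approximation at the price of a constant factor \cite{KV09}. This leaves open whether fixed $k$ admits an approximation scheme.

{\bf The discarded part matters.} The part of $A$ outside the top singular subspace may have a great many singular values equal to $\OPT$. If the residual inside the subspace is orthogonal to the corresponding right singular vectors, the two norms combine by taking a maximum. If it is aligned with them, their squares add. The two cases differ by a factor $\sqrt2$, and the projected data do not reveal which one occurs.

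{\bf Notation:} We index points by $j\in[n]$ and clusters by $\ell\in[k]$. A \emph{labeling} is a map $\sigma:[n]\to[k]$. Column $j$ of $A$ is $A_{\cdot,j}$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\preceq$ for the semidefinite order. For $N\succeq0$, put $|x|_N^2=x^TNx$. For a list $Y=(Y_1,\dots,Y_n)$ of vectors, put $|Y|_N^2=\sum_{j,j'}N_{jj'}\,Y_j\cdot Y_{j'}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Throughout, $k\ge2$.

\section{Centers in the SVD Subspace}\label{sec:svd}

Suppose $A$ is scaled so that $\OPT\le1$. Add zero rows if $d<k$, and use the left singular vectors as coordinates. Then
\[
A=\begin{pmatrix}B\\E\end{pmatrix},
\]
where $B$ consists of the top $k$ rows. Every feasible $C$ has rank at most $k$, so $\|E\|\le\OPT\le1$. Put
\[
M=(2I-E^TE)^{-1},\qquad N=I-M .
\]
Both matrices lie between $0$ and $I$. The first lemma shows that nothing is lost by placing the centers in the top $k$ coordinates. They need not be the projections of the cluster means. The argument is the one used for norm-preserving completions of matrices \cite{Par78}.

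\begin{lemma}\label{lem:centers}
There is a $k\times n$ matrix $C^*$ with at most $k$ distinct columns such that $R^*=B-C^*$ satisfies
\[
R^{*T}R^*+E^TE\preceq I,\qquad R^*R^{*T}\preceq I,\qquad R^*MR^{*T}\preceq\tfrac12I .
\]
\end{lemma}
\begin{proof}
Let $K=I-E^TE\succeq0$. Let $C$ be optimal, and let $\mathcal Y$ be the space of vectors in $\R^n$ that sum to zero on each of its clusters. For $y\in\mathcal Y$ we have $Ay=(A-C)y$, so
\[
|By|^2\le|y|^2-|Ey|^2=|K^{1/2}y|^2 .
\]
Thus $K^{1/2}y\mapsto By$ is a well-defined linear contraction on $K^{1/2}\mathcal Y$. Extend it by zero on the orthogonal complement to get a matrix $\Gamma$ with $\|\Gamma\|\le1$. Set $R^*=\Gamma K^{1/2}$. Then $C^*=B-R^*$ vanishes on $\mathcal Y$, so its columns are constant on each cluster. The first two inequalities follow from $\|\Gamma\|\le1$ and $K\preceq I$. The third follows from $K^{1/2}MK^{1/2}=K(I+K)^{-1}\preceq\frac12I$.
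\end{proof}

\begin{lemma}\label{lem:lift}
If $RMR^T\preceq(1-\theta)I$ with $0\le\theta\le1$, then $\left\|\binom RE\right\|^2\le2-\theta$.
\end{lemma}
\begin{proof}
The hypothesis says $\|RM^{1/2}\|^2\le1-\theta$, so $R^TR\preceq(1-\theta)(2I-E^TE)$. Hence $R^TR+E^TE\preceq2(1-\theta)I+\theta E^TE\preceq(2-\theta)I$.
\end{proof}

Any residual with $RR^T\preceq I$ gives $\theta=0$ and cost at most $\sqrt2$. Lemma~\ref{lem:centers} says that some labeling achieves $\theta=1/2$. Our algorithm recovers a fraction of order $\log k/k$ of this gain, in all $k$ directions at once.

\section{Statement of Algorithm}

With sufficiently small absolute constants $c_1,c_2>0$, set
\[
\delta=10^{-3},\quad \eta^2=\frac{c_1\ln k}{k},\quad \tau=\frac{\eta^2}{2}\le\frac1{100},\quad
\eps=\frac{\tau}{10^4},\quad \Lambda=\frac{\sqrt{2k}}{\eps},\quad \lambda=\frac{c_2\tau}{k^3\Lambda^2}.
\]
If $A$ has at most $k$ distinct columns, return it. Otherwise run the steps below. To \emph{guess} means to try all possibilities. A branch is abandoned if a stated condition fails or a program is infeasible. The best solution over all branches is returned.

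\medskip\hrule\smallskip
\noindent{\bf Algorithm SNC.} {\bf Input:} $A,k$.
\begin{enumerate}
\item Guess a scaling of $A$ for which $1/(1+\eps)\le\OPT\le1$. Compute $B$ and $E$, check that $\|E\|\le1$, and compute $M$.

\item Guess centers $b_1,\dots,b_k\in\R^k$ from the list of Lemma~\ref{lem:guess}. Put
\[
v_{j\ell}=B_{\cdot,j}-b_\ell,\qquad r_j=\min_\ell|v_{j\ell}|,
\]
and check that $\sum_jr_j^2\le2k$. Call $\ell$ \emph{allowed} for $j$ if $|v_{j\ell}|\le\Lambda r_j$. For each $j$ with $r_j>\lambda$, guess one allowed label and disallow the others. From now on, pairs $(j,\ell)$ range over allowed pairs.

\item By semidefinite programming, find a unit vector $u_0$ and vectors $u_{j\ell}$ with
\begin{gather}
\sum_\ell u_{j\ell}=u_0,\qquad u_{j\ell}\cdot u_{j\ell'}=0\quad(\ell\ne\ell'),\label{sdp0}\\
\sum_{j,\ell}|u_{j\ell}|^2\,v_{j\ell}v_{j\ell}^T\preceq(1+5\eps)I,\label{sdp1}\\
\sum_{j,\ell,j',\ell'}M_{jj'}\,(u_{j\ell}\cdot u_{j'\ell'})\,v_{j\ell}v_{j'\ell'}^T\preceq0.95\,I.\label{sdp2}
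\end{gather}
Write $p_{j\ell}=|u_{j\ell}|^2$ and $z_{j\ell}=u_{j\ell}-p_{j\ell}u_0$. Use Lemma~\ref{lem:decor} to ensure also that
\begin{equation}\label{decor}
\Big|\sum_{j,\ell}f_{j\ell}\,r_j\,z_{j\ell}\Big|\le\lambda|f|\qquad\text{for all real arrays }f.
\end{equation}

\item Call $\ell$ \emph{likely} for $j$ if $p_{j\ell}\ge\delta/k$. Let $p_j'$ be the distribution $p_j$ conditioned on the likely labels. Put $\tilde u_{j\ell}=z_{j\ell}+p_{j\ell}e_j$, where $e_1,\dots,e_n$ are new orthonormal directions. Draw one standard Gaussian vector $g$, and set $g_{j\ell}=g\cdot\tilde u_{j\ell}/\sqrt{p_{j\ell}}$ for likely $\ell$. Given $g$, draw the labels independently, with
\[
\sigma(j)\sim(1-\tau)\,q_{p_j}\big((g_{j\ell})_\ell\big)+\tau\,p_j' ,
\]
where $q_p$ is the map of Lemma~\ref{lem:onepoint}.
\end{enumerate}
{\bf Return:} the matrix $C$ with columns $\binom{b_{\sigma(j)}}{0}$, in the original coordinates and scale.
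\smallskip\hrule\medskip

By \eqref{sdp0}, $u_{j\ell}\cdot u_0=p_{j\ell}$. So each $p_j$ is a probability vector and each $z_{j\ell}$ is orthogonal to $u_0$. For fixed $j$, the $\tilde u_{j\ell}$ are orthogonal and have squared lengths $p_{j\ell}$. Hence the $g_{j\ell}$ of one point are independent standard normals.

We write $R(\sigma)$ for the $k\times n$ matrix with columns $v_{j\sigma(j)}$, so that $A-C=\binom{R(\sigma)}{E}$. As is customary, we argue in exact arithmetic. The SVD and the semidefinite programs, whose variables are bounded, can be solved to exponentially small error in polynomial time, while the analysis has slack $1/\poly(k)$.

\section{Main results}

Informally, for fixed $k$ one can always do slightly better than $\sqrt2$, and the possible improvement is of order $\log k/k$. The Exponential Time Hypothesis (ETH) asserts that 3SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ \cite{IPZ01}. Randomized ETH asserts the same for randomized algorithms.

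\begin{theorem}\label{thm:alg}
There is an absolute constant $c>0$ such that, for all $k\ge2$, Algorithm SNC has ratio $\sqrt2-c\ln k/k$ with probability at least $3/4$. Its running time is $2^{\poly(k)}$ times a fixed polynomial in the size of the input.
\end{theorem}

\begin{theorem}\label{thm:eth}
There is an absolute constant $C$ such that, under ETH, for no fixed $k$ does SNC have a polynomial time algorithm with ratio $\sqrt2-C\ln k/k$. Under randomized ETH this also holds for randomized algorithms.
\end{theorem}

\begin{theorem}\label{thm:np}
For every fixed $k\ge2$ and every $\alpha<\sqrt{1+\sqrt{1-2/\pi}}=1.2660\ldots$, it is NP-hard to approximate SNC with ratio $\alpha$.
\end{theorem}

In both lower bounds the degree of the polynomial may depend arbitrarily on $k$.

\paragraph{Literature related to the proofs.}
Keeping only the linear part of a Gaussian rounding is the method behind Nesterov's $\pi/2$ theorem \cite{Nes98}. Khot and Naor \cite{KN09} studied the corresponding scalar problem with $k$ labels, under the name kernel clustering. We need a gain in every direction of a matrix-valued objective, with marginals that are given to us, and this calls for a different rounding. Condition \eqref{decor} is a form of low global correlation \cite{BRS11,RT12}. We reach it by repeated projection rather than by conditioning in a hierarchy.

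Theorem~\ref{thm:np} rests on a theorem of Bri\"et, Regev and Saket \cite{BRS15}. Theorem~\ref{thm:eth} starts from the hardness of optimizing over product vectors \cite{ABD09,HM13}, which Barak et al.\ \cite{BBH12} used to show hardness of the $2\to4$ norm. We need more than a gap in a norm: a subspace which either nearly contains a whole $k$-partition or has Gaussian-like moments throughout.

\section{Technical Lemmas}

We assume in this section and the next that the scaling in Step 1 was guessed correctly.

\subsection{Guessing the centers}

\begin{lemma}\label{lem:guess}
One can compute a list of $2^{\poly(k)}n$ tuples of centers which contains a tuple with the following properties. We have $\sum_jr_j^2\le2k$, and some labeling $\sigma^\circ$ with $|v_{j\sigma^\circ(j)}|\le\Lambda r_j$ for all $j$ satisfies
\[
R(\sigma^\circ)R(\sigma^\circ)^T\preceq(1+5\eps)I,\qquad R(\sigma^\circ)MR(\sigma^\circ)^T\preceq0.95\,I .
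\]
\end{lemma}
\begin{proof}
Let $\sigma^*$, $b_\ell^*$ and $n_\ell$ be the labeling, centers and cluster sizes of $C^*$ in Lemma~\ref{lem:centers}. Since $\|R^*\|_F^2\le k$, constant factor $k$-means on $B$ gives a set $F$ of $k$ centers with total squared distance $O(k)$. Summing the squared triangle inequality over cluster $\ell$ gives $n_\ell\,\mathrm{dist}(b^*_\ell,F)^2=O(k)$.

For each nonempty cluster, guess the member of $F$ nearest to $b_\ell^*$ and a power of two $\nu_\ell\in[n_\ell,2n_\ell)$. Then guess $b_\ell$ from a grid of spacing $\eps/(k\sqrt{\nu_\ell})$ and radius $O(\sqrt{k/\nu_\ell})$ around that member. Centers of empty clusters are arbitrary. The number of tuples is $\big((k/\eps)^{O(k)}\log 2n\big)^k\le2^{\poly(k)}n$. For one of them $n_\ell|b_\ell-b_\ell^*|^2\le\eps^2/k$ for all $\ell$, so $\|R(\sigma^*)-R^*\|_F\le\eps$. In particular $\sum_jr_j^2\le\|R(\sigma^*)\|_F^2\le2k$.

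Let $J$ be the set of $j$ with $|v_{j\sigma^*(j)}|>\Lambda r_j$. Obtain $\sigma^\circ$ from $\sigma^*$ by sending these points to their nearest centers. We have $\sum_{j\in J}r_j^2\le2k/\Lambda^2=\eps^2$. So $\|R(\sigma^\circ)-R^*D\|_F\le2\eps$, where $D$ is the coordinate projection that erases $J$. The first inequality follows, as $(1+2\eps)^2\le1+5\eps$.

For the second, take a unit $w\in\R^k$, and put $x=R^{*T}w$ and $s=|x-Dx|^2$. By Lemma~\ref{lem:centers} and $M\preceq I$,
\[
|Dx|_M\le\min\big(\sqrt{1-s},\ \sqrt{1/2}+\sqrt s\big)\le0.97 ;
\]
use the first term if $s\ge1/16$ and the second otherwise. Finally, $(0.97+2\eps)^2\le0.95$.
\end{proof}

From now on we follow the branch with this tuple in which the labels guessed in Step 2 agree with $\sigma^\circ$. Setting $u_{j\ell}=u_0$ for $\ell=\sigma^\circ(j)$, and $u_{j\ell}=0$ otherwise, gives a solution of \eqref{sdp0}--\eqref{sdp2}. We call it the \emph{intended solution}.

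\subsection{Removing global correlation}

\begin{lemma}\label{lem:decor}
By solving $2^{\poly(k)}$ semidefinite programs of polynomial size, one can find a solution of \eqref{sdp0}--\eqref{sdp2} which satisfies \eqref{decor}.
\end{lemma}
\begin{proof}
Associate with a solution the Euclidean vector
\[
\Psi=\Big((r_jp_{j\ell})_{j,\ell},\ (r_jr_{j'}\,u_{j\ell}\cdot u_{j'\ell'})_{j,\ell,j',\ell'}\Big),
\]
which is linear in its Gram matrix. The first part has squared length at most $2k$. The second is a positive semidefinite matrix of trace at most $2k$. So $|\Psi|^2\le5k^2$. Let $\Psi^\circ$ belong to the intended solution.

Start from any solution. Condition \eqref{decor} is an eigenvalue test. If it fails for a unit $f$, guess a multiple $\beta$ of $\lambda$, with $|\beta|\le2\sqrt k$, that is within $\lambda/2$ of $\sum_jf_{j\sigma^\circ(j)}r_j$. Add the constraint
\[
\Big|\sum_{j,\ell}f_{j\ell}r_ju_{j\ell}-\beta u_0\Big|^2\le\lambda^2/4 ,
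\]
which the intended solution satisfies. Then move to the feasible solution whose $\Psi$ is nearest to the current one.

The left side of the new constraint is an affine function of $\Psi$ whose gradient has length $\sqrt{1+4\beta^2}\le5\sqrt k$. At the current solution it exceeds $\lambda^2$, because the component orthogonal to $u_0$ of the vector inside is $\sum f_{j\ell}r_jz_{j\ell}$. So $\Psi$ moves by at least $\lambda^2/(7\sqrt k)$. We are projecting onto a convex set containing $\Psi^\circ$, so $|\Psi-\Psi^\circ|^2$ falls by at least $\lambda^4/(49k)$. It starts at no more than $20k^2$. With correct guesses, the process therefore stops within $1000k^3/\lambda^4$ rounds. We cut off every branch at that depth. Each round has $O(\sqrt k/\lambda)$ choices.
\end{proof}

\subsection{Rounding one point}

The next lemma draws a label with exactly the prescribed distribution and exactly the prescribed correlation with a Gaussian vector. It is the source of the factor $\log k/k$.

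\begin{lemma}\label{lem:onepoint}
Let $p$ be a probability vector on $[k]$, and call $\ell$ likely if $p_\ell\ge\delta/k$. There is an explicit smooth map $q_p$, from vectors $h$ indexed by the likely labels to probability vectors on the support of $p$, whose partial derivatives have $\ell_1$ norm at most $2$ and which has the following property. For standard Gaussian $h$, every $w\in\R^k$ and every likely $\ell$,
\[
\Ex\,q_p(h)=p,\qquad \Ex\big[h_\ell\;w\cdot q_p(h)\big]=\eta\sqrt{p_\ell}\,(w_\ell-w\cdot p).
\]
\end{lemma}
\begin{proof}
Put $\bar a_\ell=p_\ell/(1+p_\ell)\le1/2$ and $b=\prod_\ell(1+p_\ell)^{-1}\ge1/e$. For unlikely $\ell$ let $a_\ell=\bar a_\ell$. For likely $\ell$ let
\[
t_\ell=\Phi^{-1}(\bar a_\ell),\qquad
\rho_\ell=\frac{\eta\sqrt{p_\ell}}{b(1+p_\ell)^2\phi(t_\ell)},\qquad
a_\ell=\Phi\left(\frac{\rho_\ell h_\ell+t_\ell}{\sqrt{1-\rho_\ell^2}}\right).
\]
We use the standard estimate $\phi(\Phi^{-1}(\mu))=\Omega(\mu\sqrt{\ln(1/\mu)})$ for $\mu\le1/2$. It gives
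\[
\rho_\ell^2=O\left(\frac{\eta^2}{p_\ell\ln(1+1/p_\ell)}\right)=O\left(\frac{\eta^2k}{\delta\ln k}\right),
\]
since $p\ln(1+1/p)$ is increasing. So $\rho_\ell\le1/2$ if $c_1$ is small, and $a_\ell$ is then $1$-Lipschitz in $h_\ell$. We have $\Ex a_\ell=\bar a_\ell$. Gaussian integration by parts gives $\Ex[h_\ell a_\ell]=\rho_\ell\phi(t_\ell)$.

Activate each label $\ell$ independently with probability $a_\ell$. If exactly one label is active, output it. Otherwise output a sample from $p$. Let $q_p(h)$ be the law of the output. It is affine in each $a_\ell$, and its derivative in $a_\ell$ is a difference of two probability vectors. This proves the bound on derivatives.

Subtracting a constant from all entries of $w$ changes neither side of the second identity, so assume $w\cdot p=0$. Then
\[
w\cdot q_p=W(a):=\prod_\ell(1-a_\ell)\cdot\sum_\ell w_\ell\frac{a_\ell}{1-a_\ell}.
\]
At $a=\bar a$ the sum equals $w\cdot p=0$. Hence $W(\bar a)=0$ and $\partial_\ell W(\bar a)=b(1+p_\ell)^2w_\ell$. The $a_\ell$ are independent and $W$ is affine in each, so
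\[
\Ex\,W(a)=0,\qquad \Ex[h_\ell W(a)]=\Ex[h_\ell a_\ell]\,\partial_\ell W(\bar a)=\eta\sqrt{p_\ell}\,w_\ell .
\]
The first equation holds for all $w$ orthogonal to $p$. So the probability vector $\Ex q_p$ equals $p$.
\end{proof}

\section{Proof of Correctness of the Algorithm}

\subsection{Idea of the Proof}

Write $RMR^T=RR^T-RNR^T$. The expectation of the first term depends only on the marginals of the labels, and \eqref{sdp1} controls it. The second term is our gain. It is a positive semidefinite form in $R$, so it is at least what the constant and linear parts of $R$ in $g$ contribute. The linear part is a copy of the semidefinite solution scaled by about $\eta$, except that unlikely labels are missing from it.

This omission could erase the gain in a direction where unlikely labels carry much of the cost. But in such a direction we gain by using those labels less often. That is the purpose of the term $\tau p_j'$, and $\tau$ is chosen so that the two effects cancel. Finally, \eqref{decor} makes $RMR^T$ concentrate, so that one outcome is good for all directions.

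\subsection{Proof of the main theorem}

Let $R=R(\sigma)$ be the residual produced by Step 4, and let $H=RMR^T$.

\begin{lemma}\label{lem:mean}
$\Ex H\preceq(1-\tau/125)I$.
\end{lemma}
\begin{proof}
Fix a unit $w\in\R^k$. Put $x=R^Tw$ and $w_{j\ell}=w\cdot v_{j\ell}$, and define
\[
T=\sum_{j,\ell}p_{j\ell}w_{j\ell}^2,\quad
s=\sum_j\sum_{\ell\text{ unlikely}}p_{j\ell}w_{j\ell}^2,\quad
\mu_j=\sum_\ell p_{j\ell}w_{j\ell},\quad
Y_j=\sum_\ell(w_{j\ell}-\mu_j)\tilde u_{j\ell}.
\]
By \eqref{sdp1}, $|\mu|^2\le T\le1+5\eps$. Since $\sum_\ell p_{j\ell}(w_{j\ell}-\mu_j)=0$, we have the orthogonal decomposition $\sum_\ell w_{j\ell}u_{j\ell}=\mu_ju_0+Y_j$. So \eqref{sdp2} gives
\begin{equation}\label{TG}
T-G\le0.95,\qquad\text{where }G=|\mu|_N^2+|Y|_N^2 .
\end{equation}

The marginal of $\sigma(j)$ is $(1-\tau)p_j+\tau p_j'$. The unlikely labels of a point have total probability at most $\delta$, so $p'_{j\ell}\le p_{j\ell}/(1-\delta)$. Therefore
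\begin{equation}\label{second}
\Ex|x|^2\le(1-\tau)T+\tau\frac{T-s}{1-\delta}\le T-\tau s+2\tau\delta ,
\end{equation}
and $|\Ex x-\mu|^2\le\tau^2\big(\sqrt T+\sqrt{T/(1-\delta)}\big)^2\le5\tau^2$.

Let $Y_j'$ be the part of the sum $Y_j$ over likely labels. The conditional mean of $x_j$ depends on $g$ only through its orthonormal coordinates $g_{j\ell}$. So Lemma~\ref{lem:onepoint} gives $\Ex[x_jg]=(1-\tau)\eta Y_j'$. Also
\[
\sum_j|Y_j-Y_j'|^2=\sum_j\sum_{\ell\text{ unlikely}}p_{j\ell}(w_{j\ell}-\mu_j)^2\le2s+3\delta .
\]
Apply Bessel's inequality to each coordinate of $N^{1/2}x$, with the orthonormal system formed by $1$ and the coordinates of $g$. Since $(1-\tau)^2\eta^2\ge\tau/2$, we get
\begin{align*}
\Ex|x|_N^2&\ge|\Ex x|_N^2+(1-\tau)^2\eta^2|Y'|_N^2\ge\frac\tau2\big(|\Ex x|_N^2+|Y'|_N^2\big)\\
&\ge\frac\tau2\Big(\frac G2-5\tau^2-2s-3\delta\Big).
\end{align*}
The last step uses $|a|_N^2\ge\frac12|b|_N^2-|a-b|_N^2$ and $N\preceq I$. Subtract this from \eqref{second}. The terms in $s$ cancel, and by \eqref{TG},
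\begin{align*}
\Ex|x|_M^2&\le\Big(1-\frac\tau4\Big)T+\frac\tau4(T-G)+3.5\,\tau\delta+2.5\,\tau^3\\
&\le1+5\eps-\frac{\tau}{80}+3.5\,\tau\delta+2.5\,\tau^3\le1-\frac\tau{125}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:var}
$\Ex\|H-\Ex H\|_F^2=O(k^5\Lambda^4\lambda^2)$.
\end{lemma}
\begin{proof}
Every labeling by allowed labels has $\|R\|_F\le L:=\Lambda\sqrt{2k}$. Suppose $R'$ arises by changing the label of $j$. This is possible only if $r_j\le\lambda$, and it changes column $j$ by at most $2\Lambda r_j$. From the identity $R'MR'^T-RMR^T=(R'-R)MR^T+R'M(R'-R)^T$ we get
\begin{equation}\label{swap}
\|R'MR'^T-RMR^T\|_F\le2\Lambda r_j\big(|(RM)_{\cdot,j}|+|(R'M)_{\cdot,j}|\big).
\end{equation}
Given $g$, the labels are independent. The Efron--Stein inequality and $\|RM\|_F\le L$ give
\[
\Ex\|H-\Ex[H\mid g]\|_F^2\le8\Lambda^2\lambda^2L^2 .
\]

Now let $F(g)$ be one entry of $\Ex[H\mid g]$, viewed as a function of the numbers $g_{j\ell}$. Put $\kappa_j=\Ex\big[|(RM)_{\cdot,j}|\bigm|g\big]+2\Lambda r_j$. Then $\sum_j\kappa_j^2\le9L^2$, and $\kappa_j$ bounds the conditional mean of $|(RM)_{\cdot,j}|$ when the label of $j$ is set to any allowed value. A partial derivative of the law of $\sigma(j)$ has sum zero and $\ell_1$ norm at most $2$. So \eqref{swap} gives $|\partial F/\partial g_{j\ell}|\le4\Lambda r_j\kappa_j$. This derivative is zero if $r_j>\lambda$.

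By the chain rule, $\nabla F=\sum f_{j\ell}r_j\tilde u_{j\ell}$, where $f$ is supported on points with $r_j\le\lambda$ and $|f_{j\ell}|\le4\Lambda\kappa_j\sqrt{k/\delta}$. By \eqref{decor},
\[
|\nabla F|^2=\Big|\sum_{j,\ell} f_{j\ell}r_jz_{j\ell}\Big|^2+\sum_jr_j^2\Big(\sum_\ell f_{j\ell}p_{j\ell}\Big)^2\le2\lambda^2|f|^2=O(k^2\Lambda^2L^2\lambda^2).
\]
The Gaussian Poincar\'e inequality bounds the variance of $F$ by the same quantity. Sum over the $k^2$ entries and add the conditional variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $c_2$ is small, Lemma~\ref{lem:var} and Markov's inequality give $\|H-\Ex H\|\le\tau/250$ with probability at least $3/4$. In that case $H\preceq(1-\tau/250)I$ by Lemma~\ref{lem:mean}. By Lemma~\ref{lem:lift}, the ratio is at most
\[
(1+\eps)\sqrt{2-\tau/250}\le\sqrt2-\tau/1000 .
\]

{\bf Time Complexity.} A constant factor $k$-means solution $C_0$ for $A$ satisfies $\OPT\le\|A-C_0\|_F\le O(\sqrt n)\,\OPT$. So Step 1 needs $O(\eps^{-1}\log n)$ guesses. Step 2 tries $2^{\poly(k)}n$ tuples. For each of them it guesses the labels of at most $2k/\lambda^2=\poly(k)$ points. Step 3 is covered by Lemma~\ref{lem:decor}. Step 4 and the evaluation of $\|A-C\|$ take polynomial time.
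\end{proof}

\section{Proof of the Lower Bounds}

The parameters of the algorithm play no role in this section, and we reuse their symbols.

\subsection{Idea of the Proof}

We fix the centers at the vertices of a regular simplex by placing many data points there. The remaining points sit at the centroid in the first $k$ coordinates. Their other coordinates encode a subspace $L$ of $\R^n$. A balanced labeling costs about $1$ if its centered indicator vectors lie near $L$, and about $\sqrt2$ if they are nearly orthogonal to $L$. If all vectors of $L$ have Gaussian-like moments, then the indicator of a set of density $1/k$ has only an $O(\log k/k)$ fraction of its squared length in $L$. We show that it is hard to tell such a subspace from one that nearly contains a $k$-partition.

\subsection{From subspaces to clustering}

Let $Q$ be the orthogonal projection onto $L\subseteq\R^n$. Put $s_\ell=\sqrt{k/n}\,(e_\ell-\frac1k\mathbf 1)\in\R^k$. For a labeling $\sigma$, let $R_\sigma$ be the matrix with columns $s_{\sigma(j)}$, and let $\mu_\ell$ be the fraction of points with label $\ell$. Row $\ell$ of $R_\sigma$ is $\sqrt{k/n}\,(\mathbf 1_{\sigma=\ell}-\frac1k\mathbf 1)$. The matrix has rank at most $k-1$, and
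\begin{equation}\label{Rfacts}
\|R_\sigma\|_F^2=k-1,\qquad (k-1)\max_\ell\mu_\ell\le\|R_\sigma\|^2\le k\max_\ell\mu_\ell .
\end{equation}
The lower bound comes from the columns with one label. The upper bound holds because $R_\sigma$ is $\sqrt{k/n}$ times a projection of the indicator matrix of $\sigma$. Define
\[
\mathrm{cost}(\sigma)=\left\|\begin{pmatrix}R_\sigma\\I-Q\end{pmatrix}\right\|,\qquad
\theta(\sigma)=\frac{\|R_\sigma Q\|_F^2}{k-1}\in[0,1].
\]

\begin{lemma}\label{lem:gadget}
Fix $k$ and $\eps\in(0,1)$. Given $Q$, one can construct in polynomial time an instance of SNC with $|\OPT-\min_\sigma\mathrm{cost}(\sigma)|\le2\eps$. Moreover, for every $\sigma$,
\[
\sqrt{1+\sqrt{1-\theta(\sigma)}}\ \le\ \mathrm{cost}(\sigma)\ \le\ \|R_\sigma\|+\|R_\sigma(I-Q)\| .
\]
\end{lemma}
\begin{proof}
Take the $n$ points $(0,(I-Q)_{\cdot,j})$, and $m=\lceil k^2n/\eps^2\rceil$ copies of each anchor $(s_\ell,0)$. Using the anchors as centers shows that $\OPT\le\min_\sigma\mathrm{cost}(\sigma)\le\sqrt k$.

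In an optimal solution, at least $m/k$ copies of each anchor share a center. That center is within $\sqrt{k/m}\,\OPT\le\eps/\sqrt n$ of the anchor. Anchors are $\sqrt{2k/n}$ apart, so these $k$ centers are distinct and there are no others. Moving them onto the anchors changes the first $n$ columns of the residual by at most $\eps$ in norm. So $\min_\sigma\mathrm{cost}(\sigma)\le\OPT+\eps$. As $\OPT$ is $1$-Lipschitz in $A$, rounding the entries to logarithmically many bits changes it by at most another $\eps$.

Write $R=R_\sigma$ and $\theta=\theta(\sigma)$. By its rank and Frobenius norm, $\|R\|\ge1$. The rows of $RQ$ are orthogonal to those of $I-Q$, so stacking these two matrices gives norm at most $\|R\|$. The triangle inequality now proves the upper bound.

For the lower bound, take any $y>\mathrm{cost}(\sigma)^2\ge1$. Then $R^TR\preceq yQ+(y-1)(I-Q)$, and hence
\[
R\Big(\frac Qy+\frac{I-Q}{y-1}\Big)R^T\preceq I .
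\]
This matrix has rank at most $k-1$, so its trace is at most $k-1$. That is, $\theta/y+(1-\theta)/(y-1)\le1$, which rearranges to $(y-1)^2\ge1-\theta$.
\end{proof}

We use the following result in the form established by the reduction of \cite{BRS15} for the real little Grothendieck problem.

\begin{theorem}[\cite{BRS15}]\label{thm:brs}
For every $\eps>0$ it is NP-hard, given a subspace $L\subseteq\R^n$, to distinguish the case that $L$ contains a vector in $\{\pm1\}^n$ from the case that every $x\in L$ satisfies $\sum_j|x_j|\le(\sqrt{2/\pi}+\eps)\sqrt n\,|x|$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
For $k=2$, a labeling is a vector $z\in\{\pm1\}^n$, and the rows of $R_\sigma$ are $\pm z/\sqrt{2n}$. So $\|R_\sigma\|=1$ and $\theta(\sigma)=|Qz|^2/n$. In the first case of Theorem~\ref{thm:brs}, some labeling has cost $1$. In the second, $|Qz|=\max\{z\cdot x:x\in L,|x|\le1\}$ gives $\theta(\sigma)\le(\sqrt{2/\pi}+\eps)^2$ for all $\sigma$. Apply Lemma~\ref{lem:gadget} with small $\eps$. For $k>2$, add $k-2$ points very far from each other and from the rest. Each of them needs a center of its own.
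\end{proof}

\subsection{Hardness of product vectors}

We need a real version of the hardness result of \cite{ABD09,HM13}, and we include a short proof. The two tests are those of Chen and Drucker \cite{CD10}. Counting complete bipartite subgraphs to prove soundness follows Manurangsi \cite{Man17}.

\begin{lemma}\label{lem:product}
Fix $\zeta>0$. From a 3SAT formula with $s$ clauses, $s$ large, one can compute in time $2^{o(s)}$ a dimension $h=2^{o(s)}$ and an operator $0\preceq O\preceq I$ on $\R^h\otimes\R^h$ with these properties.
\begin{enumerate}
\item If the formula is satisfiable, then $\langle\psi\otimes\psi,O(\psi\otimes\psi)\rangle\ge1-\zeta$ for some unit $\psi$.
\item Otherwise, $\langle\alpha\otimes\beta,O(\alpha\otimes\beta)\rangle\le\zeta$ for all unit $\alpha,\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the quasi-linear PCP theorem \cite{Din07}. For some absolute constants $q$ and $\gamma>0$, it maps the formula in polynomial time to a regular graph on $N=s\cdot\mathrm{polylog}(s)$ vertices, with a constraint on the colors of the two ends of each edge. The colors come from $[q]$. If the formula is satisfiable, some coloring satisfies all edges. Otherwise every coloring violates at least a $\gamma$ fraction of them.

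Two pairs $(v,a),(v',a')\in[N]\times[q]$ \emph{conflict} if $v=v'$ and $a\ne a'$, or if they violate an edge between $v$ and $v'$. Let $m=\lceil N^{2/3}\rceil$ and $\R^h=(\R^{N\times q})^{\otimes m}$. Its coordinates are $m$-tuples of pairs. Two tuples are \emph{compatible} if no entry of one conflicts with an entry of the other. Let $P$ be the coordinate projection of $\R^h\otimes\R^h$ onto compatible pairs of tuples.

Let $o\in\R^{N\times q}$ be the positive constant unit vector, and let $Z=\{f:\sum_af(v,a)=0\text{ for all }v\}$. Note that $o\perp Z$. Let $\mathcal S\subseteq\R^h$ be spanned by the products in which each factor is $o$ or lies in $Z$, and at least $m/(2q)$ factors are $o$. With $P_{\mathcal S}$ the projection onto $\mathcal S$, put
\[
O=(P_{\mathcal S}\otimes P_{\mathcal S})\,P\,(P_{\mathcal S}\otimes P_{\mathcal S}).
\]

{\bf Case 1: satisfiable.} For a satisfying coloring $\chi$, let $\varphi=N^{-1/2}\sum_ve_{(v,\chi(v))}$ and $\psi=\varphi^{\otimes m}$. Then $P$ fixes $\psi\otimes\psi$. Also $\varphi-o/\sqrt q\in Z$. So $|P_{\mathcal S}\psi|^2$ is the probability that a $\mathrm{Binomial}(m,1/q)$ variable is at least $m/(2q)$, which tends to $1$.

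{\bf Case 2: unsatisfiable.} Suppose the claim fails. Then it fails for some unit $\alpha,\beta\in\mathcal S$. Their squared entries are two distributions on tuples, and independent samples from them are compatible with probability more than $\zeta$.

Fix $U\subseteq[N]$ with $|U|\ge\gamma N/5$. Let $D$ be the coordinate projection of $\R^{N\times q}$ that erases the vertices in $U$. If $f=c\,o+z$ with $z\in Z$, then $\sum_af(v,a)=c\sqrt{q/N}$, so $\sum_af(v,a)^2\ge c^2/N$ for every $v$. Hence the compression of $D$ to $\mathrm{span}(o)+Z$ lies between $0$ and $I-\frac\gamma5oo^T$. Tensor powers preserve this order. So a tuple drawn from $\alpha$ mentions no vertex of $U$ with probability
\[
\langle\alpha,D^{\otimes m}\alpha\rangle\le(1-\gamma/5)^{m/(2q)}\le e^{-\gamma m/(10q)} .
\]
The same holds for $\beta$.

Draw $t=\lceil20qN/(\gamma m)\rceil$ independent tuples from each distribution. By a union bound over $U$, a given side misses $\gamma N/5$ or more vertices with probability at most $2^Ne^{-2N}\le e^{-N}$. By two applications of Jensen's inequality, all $t^2$ cross pairs are compatible with probability at least $\zeta^{t^2}$. This exceeds $2e^{-N}$, because $t^2=O(N^{2/3})$.

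So in some outcome all cross pairs are compatible and all but $2\gamma N/5$ vertices are mentioned by both sides. Each such vertex receives a single color, and every edge between two such vertices is satisfied. By regularity, any extension of this coloring violates at most a $4\gamma/5$ fraction of the edges. This is a contradiction.
\end{proof}

\subsection{A subspace that hides a partition}

For $x\in\R^n$ write $\|x\|_p=(\frac1n\sum_j|x_j|^p)^{1/p}$. From now on $p=2\lceil\ln k\rceil$.

\begin{lemma}\label{lem:subspace}
Fix $k$ and $\eps\in(0,1)$. From a 3SAT formula with $s$ clauses, $s$ large, one can compute in time $2^{o(s)}$ the projection $Q$ onto a subspace $L\subseteq\R^n$, with $L\perp\mathbf 1$ and $n=2^{o(s)}$, such that the following hold.
\begin{enumerate}
\item If the formula is satisfiable, some labeling has $\|R_\sigma\|\le1+\eps$ and $\|R_\sigma(I-Q)\|\le3\eps$.
\item Otherwise, $\|x\|_p\le\sqrt p\,\|x\|_2$ for all $x\in L$.
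\end{enumerate}
Here $Q$ is computed to any prescribed precision $1/\poly(n)$.
\end{lemma}
\begin{proof}
{\bf Construction.} Divide the real line into intervals $I_1,\dots,I_k$ of equal Gaussian measure. Choose a constant $D$ such that the degree $D$ Hermite truncation $P_\ell$ of $\mathbf 1_{I_\ell}-1/k$ is within $\eps/k$ of it in Gaussian $L^2$, for each $\ell$. Apply Lemma~\ref{lem:product} with a constant $\zeta$ that is small in terms of $k,\eps,D$.

Let $W_1=\R^h$. For $2\le i\le D$, let $O$ act on the first two indices of tensors of order $i$, and compress it to the symmetric tensors. Let $W_i$ be spanned by the eigenvectors whose eigenvalues exceed a threshold in $[1-2\sqrt\zeta,1-\sqrt\zeta]$. We choose the threshold at distance $1/\poly(h)$ from the spectrum, so that $W_i$ can be computed accurately.

For a symmetric tensor $T$ of order $i$, let $H_T$ be its Hermite polynomial on $\R^h$. This is linear in $T$, and for unit $\psi$, $H_{\psi^{\otimes i}}(g)$ is the $i$th orthonormal Hermite polynomial of $g\cdot\psi$. Under the standard Gaussian measure, $\Ex H_T^2=|T|^2$ and different orders are orthogonal. Put
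\[
\mathcal L=\Big\{\sum_{i=1}^DH_{T_i}\ :\ T_i\in W_i\Big\}.
\]

For a large constant $D'\ge pD$, take $n=\poly(h)$ points $g_1,\dots,g_n\in\R^h$ whose empirical moments of degree at most $D'$ equal the Gaussian ones. To get them in one dimension, start from Gauss--Hermite quadrature with $D'$ nodes and perturb the weights to dyadic rationals with sum $1$. The Jacobian of the first $D'$ moments with respect to the nodes is a scaled Vandermonde matrix, so the nodes can be moved, to algebraic numbers, to restore these moments. In $h$ dimensions, take $D'$-wise independent copies of this variable, using polynomials over a field of characteristic two. Let $L$ consist of the vectors $(F(g_j))_j$ with $F\in\mathcal L$. These polynomials have mean zero, so $L\perp\mathbf 1$.

{\bf Case 1: satisfiable.} Let $\psi$ be as in Lemma~\ref{lem:product}. The squared distance from $\psi^{\otimes i}$ to $W_i$ is at most $\zeta/\sqrt\zeta$. So $P_\ell(g\cdot\psi)$ is within $\zeta^{1/4}\le\eps/k$ of $\mathcal L$ in Gaussian $L^2$, and hence also on the points $g_j$.

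Put $\sigma(j)=\ell$ if $g_j\cdot\psi\in I_\ell$. The numbers $g_j\cdot\psi$ have their first $D'$ moments Gaussian. By the method of moments, as $D'\to\infty$, the integral of a fixed piecewise polynomial under any such law tends to its Gaussian integral, uniformly over these laws. So for $D'$ large in terms of $k,\eps,D$, we have $\mu_\ell\le(1+\eps)/k$, and $\mathbf 1_{\sigma=\ell}-\frac1k\mathbf 1$ is within $2\eps/k$ of $(P_\ell(g_j\cdot\psi))_j$ in $\|\cdot\|_2$. It is therefore within $3\eps/k$ of $L$. This gives $\|R_\sigma(I-Q)\|_F^2\le k^2(3\eps/k)^2$. The bound on $\|R_\sigma\|$ follows from \eqref{Rfacts}.

{\bf Case 2: unsatisfiable.} Let $T\in W_i$ be a unit tensor with $i\ge2$. Split its indices into two nonempty groups, and let $\alpha,\beta$ be unit tensors on the two groups. By symmetry we may assume that the split separates the first two indices. Applying Lemma~\ref{lem:product} for each value of the other indices and summing gives $\langle\alpha\otimes\beta,O(\alpha\otimes\beta)\rangle\le\zeta$. Since $0\preceq O\preceq I$,
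\begin{equation}\label{flat}
|\langle T,\alpha\otimes\beta\rangle|\le|(I-O)T|+|O(\alpha\otimes\beta)|\le\sqrt2\,\zeta^{1/4}+\zeta^{1/2}\le3\zeta^{1/4}.
\end{equation}
In other words, every flattening of $T$ into a matrix has spectral norm at most $3\zeta^{1/4}$.

We now use the moment computation behind the central limit theorems of \cite{NP05,DS14}. Let $F=\sum_iH_{T_i}\in\mathcal L$ with $\sum_i|T_i|^2=1$, and expand $\Ex F^p$. By Wick's formula, $\Ex\prod_{a=1}^pH_{T_{i_a}}$ equals $\prod_a(i_a!)^{-1/2}$ times a sum of contractions of the $p$ tensors. There is one contraction for each pairing of their indices that pairs no two indices of the same factor.

The pairings that split the factors into fully contracted couples contribute $(p-1)!!$ to $\Ex F^p$ in total. In any other pairing, some factor shares some, but not all, of its indices with a second factor. Contract these two first. By \eqref{flat}, the result has Euclidean norm at most $3\zeta^{1/4}$. Absorb the other factors one at a time, each time contracting all shared indices. By Cauchy--Schwarz the norm does not increase. The number of terms depends only on $p$ and $D$. So for small $\zeta$,
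\[
\Ex F^p\le(p-1)!!+1\le p^{p/2}.
\]
Since $D'\ge pD$, the means of $F^2$ and $F^p$ on the points $g_j$ are the Gaussian ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Apply Lemma~\ref{lem:subspace} and then Lemma~\ref{lem:gadget}, both with $\eps=1/k$. If the formula is satisfiable, then $\OPT\le1+6/k$.

Suppose it is not, and let $\sigma$ have $\mathrm{cost}(\sigma)\le\sqrt2$. By \eqref{Rfacts}, $\mu_\ell\le4/k$ for all $\ell$. Let $x_\ell=Q\mathbf 1_{\sigma=\ell}$. H\"older's inequality gives
\[
\|x_\ell\|_2^2=\frac1n\,x_\ell\cdot\mathbf 1_{\sigma=\ell}\le\|x_\ell\|_p\,\mu_\ell^{1-1/p}\le\sqrt p\,\|x_\ell\|_2\,\mu_\ell^{1-1/p}.
\]
As $k^{2/p}\le e$, we get $\|x_\ell\|_2^2\le16ep/k^2$. Since $Q\mathbf 1=0$,
\[
\theta(\sigma)=\frac{k}{k-1}\sum_\ell\|x_\ell\|_2^2\le\frac{16ep}{k-1}=O\Big(\frac{\ln k}k\Big).
\]
By Lemma~\ref{lem:gadget}, $\mathrm{cost}(\sigma)\ge\sqrt{2-\theta(\sigma)}\ge\sqrt2-\theta(\sigma)$. Hence $\OPT\ge\sqrt2-O(\ln k/k)$.

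For a suitable absolute constant $C$, an algorithm with ratio $\sqrt2-C\ln k/k$ tells the two cases apart. The instance has size $2^{o(s)}$ and the reduction is deterministic. So a polynomial time algorithm would decide 3SAT in time $2^{o(s)}$.
\end{proof}

\section{Conclusion}

For fixed $k$, we have determined the gap between $\sqrt2$ and the best polynomial time ratio up to a constant factor, assuming randomized ETH. The exact ratio for a given $k$ remains unknown. For $k=2$ we know only that it is at least $1.266$ and strictly less than $\sqrt2$. It would be good to base Theorem~\ref{thm:eth} on P${}\ne{}$NP, for which a polynomial time version of Lemma~\ref{lem:product} would suffice. Finally, we have made no attempt to reduce the polynomial in the exponent of the running time, and finding its true degree is also open.

\begin{thebibliography}{99}\small
\bibitem{ABD09} S. Aaronson, S. Beigi, A. Drucker, B. Fefferman and P. Shor. The power of unentanglement. \emph{Theory of Computing} 5, 2009.
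\bibitem{AS12} P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. \emph{APPROX-RANDOM}, 2012.
\bibitem{BBH12} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}, 2012.
\bibitem{BRS11} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
\bibitem{BRS15} J. Bri\"et, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{FOCS}, 2015.
\bibitem{CD10} J. Chen and A. Drucker. Short multi-prover quantum proofs for SAT without entangled measurements. arXiv:1011.0716, 2010.
\bibitem{CEM15} M. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. \emph{STOC}, 2015.
\bibitem{DS14} A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}, 2014.
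\bibitem{Din07} I. Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM} 54, 2007.
\bibitem{HM13} A. Harrow and A. Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{Journal of the ACM} 60, 2013.
\bibitem{IPZ01} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 2001.
\bibitem{KV09} R. Kannan and S. Vempala. Spectral algorithms. \emph{Foundations and Trends in Theoretical Computer Science} 4, 2009.
\bibitem{KMN04} T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Computational Geometry} 28, 2004.
\bibitem{KN09} S. Khot and A. Naor. Approximate kernel clustering. \emph{Mathematika} 55, 2009.
\bibitem{KK10} A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. \emph{FOCS}, 2010.
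\bibitem{KSS10} A. Kumar, Y. Sabharwal and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. \emph{Journal of the ACM} 57, 2010.
\bibitem{Man17} P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. \emph{STOC}, 2017.
\bibitem{Nes98} Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software} 9, 1998.
\bibitem{NP05} D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Annals of Probability} 33, 2005.
\bibitem{Par78} S. Parrott. On a quotient norm and the Sz.-Nagy--Foia\c s lifting theorem. \emph{Journal of Functional Analysis} 30, 1978.
\bibitem{RT12} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{Sin16} A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. \emph{SODA}, 2016.
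\end{thebibliography}

\end{document}
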